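# Asking the Protected Groups: Equalizing Welfare When Utilities Are Private

Claude

*Autonomous unpublished manuscript*

**Abstract.** Welfare-based fairness constraints are written in terms of utilities that only the population knows. Ben-Porat, Sandomirskiy, and Tennenholtz showed that a mismatch between assumed and true utilities can harm the disadvantaged group, and argued that some mismatch is unavoidable. We study a regulator who asks $k$ protected groups for their utilities, cannot use money, and expects them to lie whenever it pays. We show that true welfare can still be equalized exactly, and we determine what this costs. If utilities are known up to a small relative error $\varepsilon$, asking reduces the welfare gap from order $\varepsilon$ to $k\varepsilon^2$ at a second-order loss of revenue. Every truthful rule with a substantially smaller gap has a first-order loss. If nothing is known, the best revenue share that can be guaranteed is exactly $1/(1+L+\dots+L^{k-1})$, where $L$ bounds the ratio of the lender's potential losses to its potential gains. Protection of the worst-off group and nonnegative revenue can both be guaranteed if and only if $L\le k/(k-1)$.

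## 1 Introduction

A bank uses a classifier to decide who gets a loan, and a regulator wants the protected groups to benefit equally. Demographic Parity measures a group's benefit by its approval rate. Equal Opportunity (Hardt, Price, and Srebro 2016) uses the approval rate of the members who would repay. Ben-Porat, Sandomirskiy, and Tennenholtz (2021), henceforth BST, treat both as *Welfare-Equalizing* (WE) constraints, each resting on an assumption about what a loan is worth to a borrower.

The true worth is private, and BST call the discrepancy the *mismatch*. They prove that a WE constraint does not harm the disadvantaged group if the assumed utilities identify that group correctly. Otherwise it can do harm. In either case, true welfare generally remains unequal.

The natural remedy is to ask the population. But a group that knows its answer will enter the constraint gains by pretending to be disadvantaged. This paper determines how much of the mismatch can be removed by asking, and at whose expense.

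### 1.1 Our contribution

A *rule* maps reported utilities to a classifier. It is *truthful* if no group can gain by misreporting, and *impartial* if no group's report affects its own treatment. Our first result is a characterization (Theorem 4).

> *True welfare can be equalized with no knowledge of the utilities. The impartial rules that do so are exactly those that judge each applicant together with one member of every other group, drawn in proportion to reported utility.*

We then compare the bank's revenue with what it would earn under an omniscient regulator. Suppose first that the assumed utilities have relative error $\varepsilon$, that $k\varepsilon$ is small, and that the bank's scores are regularly distributed (Theorems 6 and 7).

> *Asking squares the mismatch almost for free. Going further has a first-order price.*

| Rule | Welfare gap | Gain from lying | Revenue loss |
|---|---|---|---|
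| Any rule that does not ask | $o(\varepsilon)$ | $0$ | $\Omega(1)$ |
| Theorem 6(a) | $k\varepsilon^2$ | $0$ | $O(k^2\varepsilon^2)$ |
| Theorem 6(b) | $0$ | $k\varepsilon^2$ | $O(k^2\varepsilon^2)$ |
| Theorem 6(c) | $0$ | $0$ | $O(k\varepsilon)$ |
| Any rule | $o(k\varepsilon^2)$ | $o(k\varepsilon^2)$ | $\Omega(k\varepsilon)$ |

All three constructions protect the truly worst-off group, even if the assumed utilities misidentify it. The lower bounds hold for every regular population.

Finally, we allow arbitrary utilities and find the exact worst-case tradeoff between the bank's revenue and the borrowers' welfare (Theorem 9). This answers, for private utilities, a version of BST's question of how the price of fairness is divided. Let $L$ bound, in each group, the loss from approving all unprofitable applicants divided by the gain from approving all profitable ones.

> *Truthfulness, equal welfare, protection of the worst-off group, and nonnegative revenue can be guaranteed together if and only if $L\le k/(k-1)$.*

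### 1.2 Related Work on Private Utilities and Fair Classification

Welfare-based approaches to fair classification (Heidari et al. 2018; Hossain, Mladenovic, and Shah 2020; Hu and Chen 2020) take the measure of benefit as given. So do analyses of leveling down (Mittelstadt, Wachter, and Russell 2023; Yang, Chang, and Chen 2026). BST allow it to be wrong, but their approximation algorithm uses a sample of the true utilities. Jung et al. (2019) and Hiranandani, Narasimhan, and Koyejo (2020) elicit fairness judgments from respondents who are not strategic. Sadi, Saig, and Rosenfeld (2026) elicit private values in classification truthfully, using payments and with the aim of maximizing total welfare.

Our constructions draw on mechanism design. Aligning incentives through a common payoff is due to Groves (1973), and balancing incentives in expectation to d'Aspremont and Gérard-Varet (1979). We take impartiality from de Clippel, Moulin, and Tideman (2008). The closest earlier mechanism is Partial Allocation (Cole, Gkatzelis, and Goel 2013), a multiplicative analogue of the Groves mechanism for dividing goods. With two equally weighted agents, it gives both the same normalized utility; see Cheung (2016). Those papers approximate Nash or total welfare and do not impose equality as a constraint.

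Our lower bounds use the envelope characterization of truthfulness (Rochet 1985). They exploit the fact that a common payoff is a potential (Monderer and Shapley 1996; Jehiel, Meyer-ter-Vehn, and Moldovanu 2008). Summing incentive constraints over a cube of profiles goes back at least to Walker (1980). To our knowledge, the characterization and the tight tradeoffs below are new.

### 1.3 Paper structure

Section 2 presents the model and characterizes impartial equalizing rules. Section 3 treats a small mismatch, and Section 4 an arbitrary one.

## 2 Model

We use the lending model of BST with $k\ge2$ disjoint groups and add a reporting stage.

**Borrowers.** The attributes of group $a$ have distribution $\mu_a$ on a space $\mathcal X_a$, with expectation $\mathbb E_a$. Functions that agree almost surely are identified. A *classifier* $c=(c_1,\dots,c_k)$ specifies approval probabilities $c_a:\mathcal X_a\to[0,1]$.

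A *utility* of group $a$ is a function $v_a\ge0$ with $\mathbb E_a v_a=1$, where $v_a(x)$ is the expected benefit of a loan to a borrower with attributes $x$. The group's *welfare* is
$$W(v_a,c_a)=\mathbb E_a[v_ac_a].$$
The normalization makes this the relative welfare used by BST. A classifier is *$v$-WE* if all groups have the same welfare under $v=(v_1,\dots,v_k)$. Constant utilities give Demographic Parity. Utilities proportional to the repayment probability give Equal Opportunity.

**The bank.** The bank's revenue is
$$R(c)=\frac1k\sum_a\mathbb E_a[r_ac_a].$$
Here $r_a$ is integrable and equals the expected profit from a loan, multiplied by $k$ times the group's population share. Without regulation, the bank uses $c^{\rm unc}_a=\mathbf 1\{r_a>0\}$. Let $\mathrm{OPT}(v)$ be the supremum of $R$ over $v$-WE classifiers.

**The regulator.** The regulator knows that each $v_a$ lies in a set $\mathcal D_a$. Each group reports an element of its set, and a *rule* $f$, fixed in advance, maps the reports to a classifier. Write $U_a(v)=W(v_a,f_a(v))$.

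**Definition 1.** A rule $f$ is

- *$\delta$-equalizing* if $|U_a(v)-U_b(v)|\le\delta$ for all $v,a,b$;
- *$\delta$-truthful* if $W(v_a,f_a(v_a',v_{-a}))\le U_a(v)+\delta$ for all $v,a,v_a'$;
- *impartial* if $f_a(v)$ does not depend on $v_a$, for every $a$;
- *harmless* if $\min_aU_a(v)\ge\min_aW(v_a,c_a^{\rm unc})$ for all $v$.

We omit $\delta$ when it is zero. The *loss* of $f$ is $\sup_v[\mathrm{OPT}(v)-R(f(v))]$.

Under a harmless rule, the group that is truly worst off without regulation does not lose, and no other group is pushed below that level.

Impartiality implies truthfulness. It is also the requirement that arises when individuals, rather than groups, are the strategic agents. Suppose each point of a finite $\mathcal X_a$ is one borrower, who reports a positive number, and reports are then normalized. She wants a higher approval probability whatever her utility, so truthfulness requires this probability to be independent of her report. She can then help a fellow member at no cost, unless his probability is independent of her report too. Thus excluding manipulation by pairs within a group already forces impartiality.

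Our exactly truthful constructions in Theorems 6 and 9 are impartial. Our lower bounds assume only truthfulness.

### 2.1 Asking naively

Imposing the WE constraint for the reported utilities can harm the disadvantaged group.

**Example 2.** There are two groups. Each has two equally likely types, with $r_a=(1,-10)$. The true utilities are $v_1=(1,1)$ and $v_2=(8/5,2/5)$, so the unregulated welfare levels are $1/2$ and $4/5$. Under honest reports, the bank equalizes welfare at $1/2$ by approving only $5/8$ of group 2's profitable applicants.

Suppose group 2 reports $(1/2,3/2)$ instead. Its unregulated welfare now appears to be $1/4$. The bank approves all profitable applicants in group 2 and half of those in group 1. Group 2 recovers its true welfare of $4/5$, while group 1 falls to $1/4$.

### 2.2 The structure of impartial equalizing rules

In this subsection, each $\mathcal D_a$ contains all utilities. Let $\mu=\mu_1\otimes\dots\otimes\mu_k$.

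**Definition 3.** For a measurable $M:\mathcal X_1\times\dots\times\mathcal X_k\to[0,1]$, the *bundle rule* $f^M$ is
$$f^M_a(v)(x_a)=\int M(x_1,\dots,x_k)\prod_{b\ne a}v_b(x_b)\,d\mu_b(x_b).$$

An applicant is placed in a bundle with one companion from every other group, drawn in proportion to reported utility. She is approved with the probability that $M$ assigns to this bundle. The companions' own applications are decided in their own bundles.

**Theorem 4.** *A rule is impartial and equalizing if and only if it is a bundle rule.*

For example, let $w_a=W(v_a,c_a^{\rm unc})$. The choice $M=\prod_ac_a^{\rm unc}(x_a)$ never approves an unprofitable loan and gives every group welfare $\prod_aw_a$. The choice $M=\frac1k\sum_ac_a^{\rm unc}(x_a)$ gives every group $\frac1k\sum_aw_a$, so it is harmless.

**Proof of Theorem 4.** A bundle rule is impartial by definition. By Fubini's theorem, every group's welfare is $\int M\prod_bv_b\,d\mu$.

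Conversely, let $f$ be impartial and equalizing, with common welfare $U$. Extend $U$ to tuples of nonnegative integrable functions by
$$U(t_1v_1,\dots,t_kv_k)=t_1\cdots t_k\,U(v),\qquad t_b\ge0.$$
For each $a$ we have $U(v)=\mathbb E_a[v_af_a(v_{-a})]$, so the extension is additive in each argument. It also satisfies $0\le U(h_1,\dots,h_k)\le\prod_b\mathbb E_bh_b$. Splitting arguments into positive and negative parts extends $U$ to a bounded multilinear form on $\prod_bL^1(\mu_b)$.

This form defines a linear functional $\ell$ on the span of the indicators of measurable rectangles, with $\ell(\mathbf 1_{B_1\times\dots\times B_k})=U(\mathbf 1_{B_1},\dots,\mathbf 1_{B_k})$. Every function in the span is a combination of indicators of disjoint rectangles. Hence $|\ell(h)|\le\int|h|\,d\mu$, and $\ell(h)\ge0$ for $h\ge0$. The span is dense in $L^1(\mu)$, so $\ell(h)=\int Mh\,d\mu$ for some $M$ with values in $[0,1]$.

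Thus $U(v)=\int M\prod_bv_b\,d\mu$ for simple $v_b$, and by continuity for all $v_b$. It follows that $\mathbb E_a[v_af_a(v_{-a})]=\mathbb E_a[v_af^M_a(v_{-a})]$ for every $v_a$, so $f=f^M$. ∎

The regulator can therefore require a bundle rule and leave $M$ to the bank. The bank's choice has a threshold form.

**Proposition 5.** *Suppose the bank believes that $v_1,\dots,v_k$ are independent, with means $u_a>0$. Let $Z_a$ have the distribution of the score $r_a/u_a$ under the probability measure $u_a\mu_a$. Among bundle rules, expected revenue is maximized by*
$$M(x)=\mathbf 1\Big\{\sum_ar_a(x_a)/u_a(x_a)>0\Big\}.$$
*The maximum is $\frac1k\mathbb E(\sum_aZ_a)^+$ with independent $Z_a$. The benchmark $\mathrm{OPT}(u)$ is the same expression with comonotone $Z_a$.*

**Proof.** By independence and multilinearity, expected revenue equals
$$R(f^M(u))=\frac1k\int M\cdot\Big(\sum_a\frac{r_a}{u_a}\Big)\prod_bu_b\,d\mu,$$
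which we maximize pointwise. For the last claim, let $q_a$ be the decreasing quantile function of $Z_a$. The maximum of $\mathbb E_a[r_ac_a]$ subject to $W(u_a,c_a)=w$ is $\int_0^wq_a$. Summing and maximizing over $w$ gives $\mathrm{OPT}(u)=\frac1k\int_0^1(\sum_aq_a)^+$. ∎

A wrong belief $u$ may now cost the bank revenue, but it cannot make true welfare unequal.

## 3 Correcting a Small Mismatch

Suppose the regulator has assumed utilities $u_a>0$ and knows that their relative error is at most $\varepsilon>0$. Thus $\mathcal D_a$ consists of the utilities with $|v_a-u_a|\le\varepsilon u_a$.

Write $\hat{\mathbb E}_a$ for expectation under $u_a\mu_a$. We call the population *$K$-regular* if the following hold.

- The score is $r_a/u_a=q_a(z_a)$, where the *rank* $z_a$ is uniform on $[0,1]$ under $u_a\mu_a$.
- We have $|q_a|\le K$ and $(z'-z)/K\le q_a(z)-q_a(z')\le K(z'-z)$ for $z<z'$.
- There is $w^*\in[1/K,1-1/K]$ with $\sum_aq_a(w^*)=0$.

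In words, scores have densities bounded above and below on intervals, and the optimal $u$-WE classifier $c_a^*=\mathbf 1\{z_a\le w^*\}$ has an interior threshold.

In the next two theorems, the population is $K$-regular and $k\varepsilon\le\kappa$. The constants $\kappa,C>0$ depend only on $K$.

**Theorem 6.** *There are harmless rules with each of the following sets of properties:*

*(a) impartial, $k\varepsilon^2$-equalizing, and with loss at most $Ck^2\varepsilon^2$;*

*(b) equalizing, $k\varepsilon^2$-truthful, and with loss at most $Ck^2\varepsilon^2$;*

*(c) impartial, equalizing, and with loss at most $Ck\varepsilon$.*

*Under rule (b), honesty is exactly optimal for a group whose belief about each other group's report has mean $u_b$.*

**Theorem 7.** *(a) Every $\delta$-truthful, $\delta$-equalizing rule has loss at least $\kappa k\varepsilon-C\delta/\varepsilon$.*

*(b) Every $\kappa\varepsilon$-equalizing rule that ignores the reports has loss at least $\kappa$.*

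So the price of exact, truthful equality is $\Theta(k\varepsilon)$. It keeps this order until the permitted slack reaches order $k\varepsilon^2$. At slack $k\varepsilon^2$, in either equality or incentives, it is of second order.

We first relate lost revenue to changed decisions. Write $v_a=(1+e_a)u_a$, so that $|e_a|\le\varepsilon$ and $\hat{\mathbb E}_ae_a=0$. For every classifier,
$$|W(v_a,c_a)-W(u_a,c_a)|=\big|\hat{\mathbb E}_a[e_a(c_a-\tfrac12)]\big|\le\varepsilon/2.\tag{1}$$
Let $\lambda_a=q_a(w^*)$, so that $\sum_a\lambda_a=0$, and define
$$D(c)=\frac1k\sum_a\hat{\mathbb E}_a\big[\,|q_a(z_a)-\lambda_a|\,|c_a-c_a^*|\,\big].$$

**Lemma 8.** *If the welfare levels $W(v_a,c_a)$ differ by at most $\delta$, then*
$$\big|\mathrm{OPT}(v)-R(c)-D(c)\big|\le\tfrac12D(c)+9K^3(\varepsilon^2+\delta).$$

**Proof of Lemma 8.** Put $\Delta_a=c_a-c_a^*$. Since $(q_a-\lambda_a)\Delta_a\le0$ pointwise,
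$$R(c)=R(c^*)-D(c)+\frac1k\sum_a\lambda_a\hat{\mathbb E}_a\Delta_a.$$
Let $R_0=R(c^*)-\frac1k\sum_a\lambda_aW(v_a,c_a^*)$, which does not depend on $c$. Then
$$R(c)=R_0-D(c)+\frac1k\sum_a\lambda_aW(v_a,c_a)-\frac1k\sum_a\lambda_a\hat{\mathbb E}_a[e_a\Delta_a].$$
The third term is at most $K\delta$ in absolute value, because the $\lambda_a$ sum to zero. For the fourth, $|\lambda_ae_a|\le K\varepsilon$. This is at most $\frac12|q_a-\lambda_a|$ outside the event $|z_a-w^*|<2K^2\varepsilon$, which has probability at most $4K^2\varepsilon$. Therefore
$$|R(c)-R_0+D(c)|\le\tfrac12D(c)+K\delta+4K^3\varepsilon^2.\tag{2}$$

Applying (2) to $v$-WE classifiers gives $\mathrm{OPT}(v)\le R_0+4K^3\varepsilon^2$. For the reverse bound, choose in each group the rank threshold that yields true welfare $w^*$. By (1), each threshold is within $\varepsilon/2$ of $w^*$, so this $v$-WE classifier has $D\le K\varepsilon^2/8$. Since $K\ge2$, we obtain $|\mathrm{OPT}(v)-R_0|\le5K^3\varepsilon^2$. Combining this with (2) proves the lemma. ∎

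### 3.1 Rules that correct the mismatch

Each group keeps the difference between its true and its assumed welfare. It is also credited with the differences reported by all other groups. Rules (a) and (b) deliver this credit through marginal applicants, where the first-order effects on revenue match those under an omniscient regulator. Rule (c) delivers it through a blind lottery, whose value to the group is known exactly.

**Proof of Theorem 6.** Take $\kappa\le1/(2K)$. Some group $b$ has $\lambda_b\le0$, and hence $c_b^{\rm unc}\le c_b^*$. By (1), a rule is therefore harmless if it always gives every group welfare at least
$$\omega:=w^*+\varepsilon/2.$$

*Rules (a) and (b).* Define a band of marginal applicants and a base classifier by
$$H_a=\{w^*+\varepsilon<z_a\le w^*+(k+1)\varepsilon\},\qquad\bar c_a=\mathbf 1\{z_a\le w^*+\varepsilon\}+\tfrac12\mathbf 1_{H_a}.$$
The base classifier has assumed welfare $\bar w=w^*+\varepsilon+k\varepsilon/2$ in every group. From the reports, compute
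$$y_a=W(v_a,\bar c_a)-\bar w,\qquad Y_a=\sum_{b\ne a}y_b,\qquad h_a=W(v_a,\mathbf 1_{H_a}).$$
The two rules are
$$\text{(a)}\quad f_a=\bar c_a+\frac{Y_a}{k\varepsilon}\mathbf 1_{H_a},\qquad\qquad\text{(b)}\quad f_a=\bar c_a+\frac{Y_a}{h_a}\mathbf 1_{H_a}.$$
By (1), $|Y_a|\le(k-1)\varepsilon/2$. Also $|h_a-k\varepsilon|\le k\varepsilon^2$, so $h_a\ge(k-1)\varepsilon$. Both coefficients of $\mathbf 1_{H_a}$ thus lie in $[-\frac12,\frac12]$, and both rules output classifiers. Both approve all applicants with $z_a\le w^*+\varepsilon$, so they are harmless by (1).

Rule (a) is impartial. It gives
$$U_a=\bar w+\sum_by_b+Y_a\Big(\frac{h_a}{k\varepsilon}-1\Big).$$
The last term is at most $k\varepsilon^2/2$ in absolute value, so the rule is $k\varepsilon^2$-equalizing.

Rule (b) gives every group $\bar w+\sum_by_b$. If a misreport changes $h_a$ to $h_a'$, the group's true welfare becomes $\bar w+y_a+Y_ah_a/h_a'$. Its gain is at most $(|Y_a|/h_a')\,|h_a-h_a'|\le k\varepsilon^2$. If the other reports have means $u_b$, then $Y_a$ has mean zero and the expected gain is zero.

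Both rules differ from $c^*$ only where $w^*<z_a\le w^*+(k+1)\varepsilon$. Hence $D\le K(k+1)^2\varepsilon^2/2$, and Lemma 8 bounds the loss.

*Rule (c).* Now let $y_a=W(v_a,c_a^*)-w^*$ and $\beta=2Kk\varepsilon$, and set
$$f_a=\frac{c_a^*+\beta+\sum_{b\ne a}(y_b+\varepsilon/2)}{1+\beta+(k-1)\varepsilon}.$$
By (1), this lies in $[0,1]$. The rule is impartial, and every group has welfare
$$\frac{w^*+\beta+\sum_by_b+(k-1)\varepsilon/2}{1+\beta+(k-1)\varepsilon}\ \ge\ \frac{\omega+\beta-\varepsilon}{1+\beta+(k-1)\varepsilon}\ \ge\ \omega.$$
The last step uses $\beta(1-\omega)\ge\beta/(2K)=k\varepsilon$. Finally, $|f_a-c_a^*|\le\beta+k\varepsilon$, so $D\le K(2K+1)k\varepsilon$. Lemma 8 again bounds the loss. ∎

The incentive and equality guarantees use only that the ranks are uniform. They remain valid if the bank supplies a different ranking.

### 3.2 Why is exact equality more expensive?

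Suppose a truthful equalizing rule always approves the clearly profitable applicants and rejects the clearly unprofitable ones. If one group moves an amount $\eta$ of utility from the latter to the former, the common welfare $U$ must rise by $\eta$. If another group takes $\eta$ from its clearly profitable applicants and spreads it proportionally over all members, then $1-U$ must be multiplied by $1+\eta$.

A shift and a dilation do not commute: the two orders give values that differ by $\eta^2$. So the rule must change some clear-cut decisions, and these changes are costly. The proof performs both operations on many groups at once.

**Proof of Theorem 7.** Let $\alpha=1/(2K)$ and $\eta=\alpha\varepsilon$. Define $G_a=\{z_a\le\alpha\}$, $B_a=\{z_a>1-\alpha\}$, and
$$d_a(c)=\hat{\mathbb E}_a[1-c_a\mid G_a]+\hat{\mathbb E}_a[c_a\mid B_a].$$
On $G_a\cup B_a$ we have $|q_a-\lambda_a|\ge\alpha/K$. Therefore
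$$D(c)\ge\frac{\alpha^2}{Kk}\sum_ad_a(c).\tag{3}$$

*Step 1: two utilities per group.* Choose disjoint sets $P$ and $Q$ of $n=\lfloor k/2\rfloor$ groups each. Any remaining group has utility $u_a$. Let $v_a^0=u_a$, and let
$$v_a^1=\begin{cases}u_a(1+\varepsilon\mathbf 1_{G_a}-\varepsilon\mathbf 1_{B_a})&a\in P,\\ u_a(1+\eta-\varepsilon\mathbf 1_{G_a})&a\in Q.\end{cases}$$
These utilities belong to $\mathcal D_a$. For every classifier $c$,
$$W(v_a^1,c_a)=W(u_a,c_a)+\eta\,(1-d_a(c))\qquad(a\in P),\tag{4}$$
$$W(v_a^1,c_a)-1=(1+\eta)\big(W(u_a,c_a)-1\big)+\eta\,\hat{\mathbb E}_a[1-c_a\mid G_a]\qquad(a\in Q).\tag{5}$$

*Step 2: incentive constraints.* Index the resulting profiles by $\theta\in\{0,1\}^{P\cup Q}$, and put
$$\Pi(\theta)=(1+\eta)^{-\sum_{b\in Q}\theta_b},\qquad F_a(\theta)=(U_a(\theta)-1)\,\Pi(\theta).$$
Fix $a$ and $\theta_{-a}$. For $i\in\{0,1\}$, let $U_a^i$ and $d_a^i$ be the values of $U_a$ and $d_a(f(\cdot))$ at $\theta_a=i$. Apply $\delta$-truthfulness in both directions. By (4) and (5),
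$$\eta-\eta d_a^0-\delta\ \le\ U_a^1-U_a^0\ \le\ \eta+\delta\qquad(a\in P),$$
$$-\delta\ \le\ \frac{U_a^1-1}{1+\eta}-(U_a^0-1)\ \le\ \eta d_a^1+\delta\qquad(a\in Q).$$
Let $\nabla_a$ denote the value at $\theta_a=1$ minus the value at $\theta_a=0$. Set $F=F_1$. Since $\Pi\le1$ and the rule is $\delta$-equalizing, $|F-F_a|\le\delta$ for every $a$. The two displays therefore give
$$\big|\nabla_aF-\eta\,\Pi\,\mathbf 1\{a\in P\}\big|\le\eta(d_a^0+d_a^1)+3\delta.\tag{6}$$

*Step 3: averaging.* Draw the $\theta_a$ independently, with mean $\sigma$ on $P$ and mean $\tau$ on $Q$, where $\sigma,\tau\in[\frac13,\frac23]$. Let $\Phi(\sigma,\tau)=\mathbb EF(\theta)$. Differentiating this polynomial gives the Margulis–Russo formulas
$$\partial_\sigma\Phi=\sum_{a\in P}\mathbb E\nabla_aF,\qquad\partial_\tau\Phi=\sum_{a\in Q}\mathbb E\nabla_aF.$$
Each value of $\theta_a$ has probability at least $1/3$, so $\mathbb E[d_a^0+d_a^1]\le3\,\mathbb E\,d_a(f(\theta))$. Define
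$$\bar d=\max_\theta\sum_ad_a(f(\theta)),\qquad\xi=3\eta\bar d+3n\delta,\qquad p(\tau)=\mathbb E\,\Pi=\Big(1-\frac{\tau\eta}{1+\eta}\Big)^n.$$
Summing (6) yields
$$|\partial_\sigma\Phi-n\eta\,p(\tau)|\le\xi,\qquad|\partial_\tau\Phi|\le\xi.$$

*Step 4: going around the square.* The increments of $\Phi$ around the boundary of $[\frac13,\frac23]^2$ sum to zero. Consequently,
$$n\eta\,\big(p(\tfrac13)-p(\tfrac23)\big)\le4\xi.$$
Since $n\eta\le1/2$, we have $-p'\ge n\eta(1-\eta)^n\ge n\eta/2$. Thus $n^2\eta^2/6\le12\eta\bar d+12n\delta$. Using $k/3\le n\le k/2$, we obtain
$$\frac{\bar d}{k}\ge\frac{k\eta}{648}-\frac{\delta}{2\eta}.$$
At a profile attaining $\bar d$, inequality (3) and Lemma 8 show that the loss is at least
$$\frac{\alpha^2}{2K}\Big(\frac{\alpha k\varepsilon}{648}-\frac{\delta}{2\alpha\varepsilon}\Big)-9K^3(\varepsilon^2+\delta).$$
We have $\varepsilon^2\le\kappa k\varepsilon$ and $\delta\le\delta/\varepsilon$. Part (a) follows for small enough $\kappa$ and large enough $C$.

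For part (b), let the rule always output $c$, with welfare gap at most $\delta=\kappa\varepsilon$. Starting from $u$, change the utility of any one group $a$ as in (4). The other groups' welfare is unchanged, so $\eta(1-d_a(c))\le2\delta$. If $\kappa\le\alpha/4$, then $d_a(c)\ge1/2$ for every $a$. By (3) and Lemma 8, the loss is at least $\alpha^2/(4K)-9K^3(\varepsilon^2+\delta)$. This exceeds $\kappa$ when $\kappa$ is small. ∎

## 4 Who Pays When the Mismatch Is Arbitrary?

We return to the domain of all utilities and drop regularity. Fix $L>0$, and write $r_a=r_a^+-r_a^-$ for the decomposition into positive and negative parts. The population is

- *$L$-bounded* if $\mathbb E_ar_a^-\le L\,\mathbb E_ar_a^+$ for every $a$;
- *$L$-balanced* if, for some $g>0$, every group has $\mathbb E_ar_a^+=g$ and $\mathbb E_ar_a^-=Lg$.

A rule *guarantees share* $\rho\ge0$ if $R(f(v))\ge\rho\,\mathrm{OPT}(v)$ for all $v$. Share zero means that the bank breaks even. Define
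$$\rho^*=\frac1{1+L+\dots+L^{k-1}},\qquad\psi_\rho(w)=\gamma^k-\rho\,\frac{1-\gamma^k}{L-1},\quad\text{where }\gamma=w+\frac{1-w}{L}.$$
For $L=1$, we use the limit $\psi_\rho(w)=1-\rho k(1-w)$.

**Theorem 9.** *(a) Let $\max\{0,1-L\}\le\rho\le\rho^*$. Every $L$-bounded population has a bundle rule that guarantees share $\rho$ and gives common welfare $\psi_\rho(w)$ whenever $c^{\rm unc}$ gives every group welfare $w$.*

*(b) Suppose a truthful equalizing rule guarantees share $\rho\ge0$ on an $L$-balanced population. Then $\rho\le\rho^*$. Moreover, for each $w\in[0,1]$ there is a profile at which $c^{\rm unc}$ gives every group welfare $w$ and the rule gives at most $\psi_\rho(w)$.*

At the profiles in part (b), the unregulated classifier is already fair, and an omniscient regulator would do nothing. The cost is due entirely to private information.

**Corollary 10.** *The best share that harmless, truthful, equalizing rules can guarantee on all $L$-bounded populations is*
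$$\rho^*\quad\text{if }L\le1,\qquad\qquad1-\frac{k-1}{k}L\quad\text{if }1\le L\le\frac{k}{k-1}.$$
*If $L>k/(k-1)$, then on every $L$-balanced population, every such rule gives the bank negative revenue at some profile.*

When blind lending is unprofitable, the harm extends well beyond balanced populations and special profiles.

**Proposition 11.** *Suppose $\mathbb E_ar_a\le-\beta<0$ for every $a$. Let $f$ be truthful and equalizing, with nonnegative revenue at every profile. If $v_a\ge Tr_a^-$ for every $a$ and some $T>0$, then the common welfare at $v$ is at most $e^{-k\beta T}$.*

For instance, take identical groups with bounded losses and constant utilities. The unregulated classifier is fair, yet welfare under every such rule decays exponentially in $k$.

All three lower bounds come from one observation. If every group's utility moves toward its profitable applicants, truthfulness ties the change in common welfare to the bank's revenue. Since welfare cannot exceed one, this limits both revenue and initial welfare.

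Let $s_a=\mathbb E_ar_a$ and $S=\sum_as_a$. Given a profile $v$, define
$$v_a(t)=e^{-s_at}\Big(v_a+r_a\int_0^te^{s_ax}\,dx\Big).\tag{7}$$
This is the solution of $\dot v_a=r_a-s_av_a(t)$ starting at $v_a$, and $\mathbb E_av_a(t)=1$.

**Lemma 12.** *Let $f$ be truthful and equalizing, with common welfare $U$. Suppose $v_a(t)\ge0$ for all $a$ and $t\in[0,T]$. Let $R_\eta$ be the infimum of $R(f(v_1(t_1),\dots,v_k(t_k)))$ over points of $[0,T]^k$ whose coordinates differ by at most $\eta$, and let $\underline R=\lim_{\eta\downarrow0}R_\eta$. Then*
$$U(v)\le e^{ST}-k\underline R\int_0^Te^{St}\,dt.$$

**Proof of Lemma 12.** The case $T=0$ is trivial. Let $\varphi(t_1,\dots,t_k)=U(v_1(t_1),\dots,v_k(t_k))$. Truthfulness, applied in both directions, shows that changing $v_a$ to $v_a'$ changes $U$ by at most $\mathbb E_a|v_a-v_a'|$. So $\varphi$ is Lipschitz, and hence differentiable almost everywhere.

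Fix an interior point of differentiability, and let $c$ be the classifier chosen there. By truthfulness, $\varphi(t_a',t_{-a})\ge W(v_a(t_a'),c_a)$ for all $t_a'$, with equality at $t_a'=t_a$. The derivatives of the two sides therefore agree:
$$\partial_a\varphi=\mathbb E_a[r_ac_a]-s_a\varphi.$$
Summing over $a$ gives
$$S\varphi+\sum_a\partial_a\varphi=kR(c).\tag{8}$$

Let $0<\eta<T$. By Fubini's theorem, for almost every $\zeta\in[0,\eta]^k$, equation (8) holds at $\zeta+t(1,\dots,1)$ for almost every $t\in[0,T-\eta]$. Along such a line, $e^{St}\varphi$ is Lipschitz in $t$ and has derivative at least $kR_\eta e^{St}$. Integrate, let $\eta\to0$, and use the continuity of $\varphi$. This gives
$$e^{ST}\varphi(T,\dots,T)-U(v)\ge k\underline R\int_0^Te^{St}\,dt.$$
Since $\varphi\le1$, the lemma follows. ∎

**Proof of Theorem 9.** *(a)* Define $m_0,\dots,m_k$ by
$$m_k=1,\qquad m_{j+1}-Lm_j=\rho.$$
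The last increment is $m_k-m_{k-1}=(L-1+\rho)/L\ge0$, and each increment is $L$ times the previous one. Also $m_0=L^{-k}(1-\rho/\rho^*)\ge0$. Hence all $m_j$ lie in $[0,1]$. Let $M(x)=m_j$ when exactly $j$ members of the bundle have $r_a(x_a)>0$.

Fix a group $a$, and let $J$ count the profitable companions of an applicant. A profitable applicant is approved with probability $\mathbb Em_{J+1}$, and any other with probability $\mathbb Em_J$. Thus
$$\mathbb E_a[r_af^M_a]\ge(\mathbb Em_{J+1}-L\,\mathbb Em_J)\,\mathbb E_ar_a^+=\rho\,\mathbb E_ar_a^+.$$
It follows that $R(f^M(v))\ge\rho R(c^{\rm unc})\ge\rho\,\mathrm{OPT}(v)$.

The common welfare is $\mathbb Em_N$, where $N$ is a sum of independent Bernoulli variables with means $W(v_a,c_a^{\rm unc})$. Solving the recursion gives
$$m_j=L^{j-k}-\rho\,\frac{1-L^{j-k}}{L-1},$$
or $m_j=1-\rho(k-j)$ if $L=1$. When all the means equal $w$, we have $\mathbb EL^{N-k}=\gamma^k$ and $\mathbb EN=kw$. Hence $\mathbb Em_N=\psi_\rho(w)$.

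*(b)* For $w\in[0,1]$, consider the utility
$$v_a^w=w\,\frac{r_a^+}{g}+(1-w)\,\frac{r_a^-}{Lg},$$
under which $c_a^{\rm unc}$ gives welfare $w$.

We first bound the benchmark near the diagonal. Take a profile $(v_1^{w_1},\dots,v_k^{w_k})$, and let $d=\max_aw_a-\min_aw_a$. The classifier
$$c_a=\frac{c_a^{\rm unc}+\max_bw_b-w_a}{1+d}$$
equalizes welfare at this profile. Its revenue shows that
$$\mathrm{OPT}\ge g\,\frac{1-Ld}{1+d}.\tag{9}$$

Now start the paths (7) at $v^w=(v_1^w,\dots,v_k^w)$. Here $s_a=g(1-L)$. Substitution into the differential equation shows that $v_a(t)=v_a^{w(t)}$, where
$$\dot w(t)=g\big(1+(L-1)w(t)\big),\qquad w(0)=w.$$
Let $T$ be the time at which $w(t)$ reaches $1$. Since $w(\cdot)$ is Lipschitz on $[0,T]$, inequality (9) and the revenue guarantee give $\underline R\ge\rho g$.

For $L\ne1$, the solution satisfies $1+(L-1)w(t)=L\gamma\,e^{g(L-1)t}$. Therefore
$$e^{ST}=\gamma^k,\qquad kg\int_0^Te^{St}\,dt=\frac{1-\gamma^k}{L-1}.$$
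For $L=1$, we have $S=0$ and $gT=1-w$. In both cases, Lemma 12 gives $U(v^w)\le\psi_\rho(w)$. At $w=0$, this implies $0\le L^{-k}(1-\rho/\rho^*)$, so $\rho\le\rho^*$. ∎

**Proof of Corollary 10.** The rule of Theorem 9(a) is harmless if $m_j\ge j/k$ for all $j$, because then $\mathbb Em_N\ge\frac1k\sum_aW(v_a,c_a^{\rm unc})$.

If $L\le1$, take $\rho=\rho^*$. The sequence $m_j$ is concave and runs from $0$ to $1$, so the condition holds. This share is optimal by Theorem 9(b).

If $1\le L\le k/(k-1)$, take $\rho=1-L(k-1)/k\ge0$. The last increment equals $1/k$, and the others are no larger. Hence $m_j\ge j/k$. In particular $m_0\ge0$, so $\rho\le\rho^*$ and Theorem 9(a) applies.

Conversely, suppose a harmless, truthful, equalizing rule guarantees share $\rho\ge0$ on an $L$-balanced population. Theorem 9(b) gives $\psi_\rho(w)\ge w$ for all $w$. Since $\psi_\rho(1)=1$,
$$1\ge\psi_\rho'(1)=\frac{k(L-1+\rho)}{L}.$$
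Thus $\rho\le1-L(k-1)/k$. For $L>k/(k-1)$, this rules out even $\rho=0$. ∎

**Proof of Proposition 11.** Since $s_a<0$, the integral in (7) is at most $t$. The condition $v_a\ge Tr_a^-$ therefore keeps each $v_a(t)$ nonnegative on $[0,T]$. Lemma 12 with $\underline R\ge0$ gives $U(v)\le e^{ST}\le e^{-k\beta T}$. ∎

## 5 Conclusions

The mismatch can be removed by asking, even when the protected groups answer strategically. What the regulator knows in advance determines the price. With a good estimate of the utilities, almost all of the remaining inequality can be removed at second-order cost, without harming the worst-off group. With no estimate, exact equality remains possible, but in selective markets it forces a choice between harming borrowers and imposing losses on the bank.

The results have limits. Impartial rules make honesty weakly optimal, and we do not consider coalitions that span several groups. Our revenue and harmlessness guarantees use the bank's true revenue function, although the incentive and equality guarantees do not. The exact tradeoff for a given unbalanced population remains open, as does the case of overlapping groups.
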